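# A short proof of the Bernstein–von Mises theorem for nonregular models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bochkina and Green (2014) showed that, when the true parameter lies on the boundary of an orthant, the rescaled posterior distribution is close in total variation to a product of Gamma distributions and a polynomially tilted, truncated Gaussian distribution. We prove their theorem by integrating one pointwise inequality. The argument treats all types of coordinate together, uses only the mean value theorem and the convexity of the exponential function, and gives a nonasymptotic bound at the same time. We also show how two of the printed assumptions must be read for the theorem to hold.

## 1. Introduction

In a smooth parametric model, accumulating data make the posterior distribution approximately Gaussian and remove the influence of the prior [Le Cam and Yang (1990), van der Vaart (1998)]. This is the Bernstein–von Mises (BvM) theorem. Both conclusions can fail when a constraint on the parameter is active at its true value.

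The limit under nonnegativity constraints was found by Bochkina and Green (2014), Theorem 1. They allow dependent data, nonconcave log-likelihoods, and improper priors whose density may vanish or diverge on the boundary. Their proof conditions both the posterior and its limit on a neighbourhood of the true value. It then brackets the conditioned posterior between two perturbed versions of the limit, compares their normalising constants, and removes the conditioning.

We know of no other proof in this generality. The closest later result is that of Brunel (2026), who allows more general convex constraints and nonsmooth likelihoods. He requires independent identically distributed data, log-concavity, and a prior density that does not vanish at the limit point. Miller (2021) gave a concise proof by dominated convergence for an interior point. Wang, Chen and Chewi (2026) studied the boundary problem from the point of view of sampling.

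In this paper we compare the posterior directly with its limit. Their density ratio, suitably scaled and set to zero outside the neighbourhood, differs from 1 by at most a small multiple of one fixed integrable function. This single bound accounts for the Taylor remainder, the error in the prior and the truncation.

The ingredients are classical. Comparing densities in $L^1$ before normalising them is the method of Bickel and Yahav (1969) and Ghosh and Ramamoorthi (2003). It is also used by Brunel (2026), and in error bounds for the Laplace approximation [Schillings, Sprungk and Wacker (2020), Helin and Kretschmann (2022)]. Our Taylor estimate is a form of Lemma 4 of Bochkina and Green (2014), and is related to the bracketing of Spokoiny (2012). We prove everything that we use.

Section 2 shows the idea in an example, and Section 3 sets up the model. The theorem and the nonasymptotic bound are stated in Section 4. Section 5 compares our wording of the assumptions with the printed one, and Section 6 is a discussion. The proofs are in the Appendix; Appendix A.1 contains the whole proof of the theorem.

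## 2. Motivating example

Let $Y\sim\operatorname{Bin}(n,\theta)$, with true value $\theta^\star=0$ and prior density proportional to $\theta^{\alpha-1}$, $\alpha>0$. Then $Y=0$, and the posterior of $v=n\theta$ is proportional to $f(v)\,\Gamma(dv;\alpha,1)$, where
$$
f(v)=e^{v}(1-v/n)_+^n .
$$
The function $f$ does not tend to 1 uniformly, since it vanishes for $v\ge n$. However, $1\ge f(v)\ge(1-v^2/n^2)^n\ge 1-v^2/n$ for $v<n$, and so
$$
|f(v)-1|\le \frac{v^2}{n}\le \frac 8n\,e^{v/2}\qquad\text{for all } v\ge0 .
$$
As $e^{v/2}$ is integrable under $\Gamma(\alpha,1)$, the posterior of $v$ converges to this distribution in total variation. The general proof is the same, with $v$ in the exponent replaced by a function that is quadratic in some coordinates and linear in the others.

## 3. Model formulation

### 3.1. Likelihood

The data $Y$ have density $p_\sigma(y\mid\theta)$, where $\theta\in\Theta\subseteq\mathbb R^p$ and $\sigma>0$ measures the noise; for a sample of size $n$, $\sigma^2=1/n$. Put
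$$
\ell_Y(\theta)=\sigma^2\log p_\sigma(Y\mid\theta).
$$
Limits are taken as $\sigma\to0$. Probabilities, and the symbols $o_P$ and $O_P$, refer to the distribution of $Y$ under the true value $\theta^\star\in\Theta$.

**Assumption M.** There is a deterministic function $\ell^\star:\Theta\to\mathbb R$, maximised only at $\theta^\star$, such that $\ell_Y(\theta)=\ell^\star(\theta)+o_P(1)$ for each $\theta\in\Theta$.

### 3.2. Bayesian formulation

The prior $\pi$ is a sigma-finite measure on $\Theta$, possibly of infinite mass, and the posterior is
$$
\pi(d\theta\mid Y)\propto e^{\ell_Y(\theta)/\sigma^2}\,\pi(d\theta).
$$

## 4. The Bernstein–von Mises theorem on the boundary

### 4.1. Notation and assumptions

The symbols $\nabla$ and $\nabla^2$ denote arrays of partial derivatives, one-sided where $\Theta$ requires it. Unmarked norms are Euclidean or operator norms, and $\|m\|_{\mathrm{TV}}$ is the total mass of $|m|$.

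Suppose that $\nabla\ell^\star(\theta^\star)$ exists, and let
$$
S_0=\{j:\nabla_j\ell^\star(\theta^\star)=0\},\qquad
S_1=\{j:\nabla_j\ell^\star(\theta^\star)\ne0\},\qquad
S_0^\star=\{j\in S_0:\theta^\star_j=0\}.
$$
We order the coordinates so that $S_0$ comes first, and write $v=(v_0,v_1)$ for the corresponding blocks of a vector. Terms that refer to an empty block are omitted. For radii $\delta_0,\delta_1>0$ depending on $\sigma$, let
$$
\Theta^\star(\delta)=\{\theta\in\Theta:\ \|\theta_{S_0}-\theta^\star_{S_0}\|<\delta_0,\ \|\theta_{S_1}-\theta^\star_{S_1}\|_\infty<\delta_1\}.
$$

The assumptions are those of Bochkina and Green (2014). We state B and S(4) in the form in which their proof uses them. The printed wording of these two is looser, and Section 5 shows that it cannot be taken literally.

**Assumption B** (Boundary). $\Theta\subseteq[0,\infty)^p$, and these two sets coincide in a neighbourhood of $\theta^\star$.

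**Assumption S** (Smoothness).

1. $\delta_0\to0$, $\delta_1\to0$, $\delta_0/\sigma\to\infty$ and $\delta_1/\sigma^2\to\infty$.
2. For small $\sigma$, almost surely, $\nabla\ell_Y$ and $\nabla^2_{S_0,S_0}\ell_Y$ exist on $\Theta^\star(\delta)$.
3. $\sup_{\theta\in\Theta^\star(\delta)}\|\nabla\ell_Y(\theta)-\nabla\ell^\star(\theta^\star)\|_\infty=o_P(1)$.
4. The rescaled score $b=\sigma^{-1}\nabla_{S_0}\ell_Y(\theta^\star)$ is $O_P(1)$.
5. $\sup_{\theta\in\Theta^\star(\delta)}\|\nabla^2_{S_0,S_0}\ell_Y(\theta)+\Omega_{00}\|=o_P(1)$ for a fixed positive definite matrix $\Omega_{00}$.

**Assumption P** (Prior). For small $\sigma$, the posterior is almost surely proper. There are constants $C_\pi>0$ and $\alpha_j>0$, $j\in S_0^\star\cup S_1$, such that on $\Theta^\star(\delta)$
$$
\pi(d\theta)=C_\pi\,h(\theta)\,w(\theta)\,d\theta,\qquad
w(\theta)=\prod_{j\in S_0^\star\cup S_1}\theta_j^{\alpha_j-1},\qquad
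|h(\theta)-1|\le\Delta_\pi ,
$$
where $\Delta_\pi\to0$.

**Assumption L** (Localisation). With $\kappa=|S_0|+\sum_{j\in S_0^\star}(\alpha_j-1)+2\sum_{j\in S_1}\alpha_j$,
$$
\Delta_0=\sigma^{-\kappa}\int_{\Theta\setminus\Theta^\star(\delta)}e^{[\ell_Y(\theta)-\ell_Y(\theta^\star)]/\sigma^2}\,\pi(d\theta)=o_P(1).
$$

### 4.2. The main result

Define
$$
a_0=\Omega_{00}^{-1}b,\qquad a_1=-\nabla_{S_1}\ell^\star(\theta^\star),\qquad
\mathcal V=\{v\in\mathbb R^p: v_j\ge0\text{ for }j\in S_0^\star\cup S_1\}.
$$
We first record the usual first-order condition for a maximum.

**Lemma 1.** *Under Assumptions M and B, $\theta^\star_{S_1}=0$ and the coordinates of $a_1$ are positive. Consequently, $\Theta-\theta^\star$ is contained in $\mathcal V$ and coincides with it near $0$.*

Let $P_\sigma$ be the posterior distribution of
$$
v=\bigl((\theta_{S_0}-\theta^\star_{S_0})/\sigma,\ (\theta_{S_1}-\theta^\star_{S_1})/\sigma^2\bigr)\in\mathcal V. \tag{1}
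$$
Let $\mu^\star$ be the random probability measure on $\mathcal V$ with density proportional to
$$
\Bigl[\,e^{-(v_0-a_0)^T\Omega_{00}(v_0-a_0)/2}\prod_{j\in S_0^\star}v_j^{\alpha_j-1}\Bigr]\times\prod_{j\in S_1}v_j^{\alpha_j-1}e^{-a_{1,j}v_j}.
$$
Under $\mu^\star$, the block $v_0$ has a polynomially tilted, truncated Gaussian distribution. The coordinates $v_j$, $j\in S_1$, have $\Gamma(\alpha_j,a_{1,j})$ distributions, independently of each other and of $v_0$.

**Theorem 1** [Bochkina and Green (2014)]. *Under Assumptions M, B, S, P and L,*
$$
\|P_\sigma-\mu^\star\|_{\mathrm{TV}}\to0\qquad\text{in probability as }\sigma\to0 .
$$

### 4.3. Nonasymptotic upper bound

For $v\in\mathcal V$ and $t>0$, put
$$
q(v)=\tfrac12v_0^T\Omega_{00}v_0+a_1^Tv_1,\qquad
Z_t(b)=\int_{\mathcal V}w(v)\,e^{b^Tv_0-tq(v)}\,dv .
$$
Since $\Omega_{00}$ is positive definite and $a_1$ is positive, we can fix $c>0$ such that
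$$
q(v)\ge c\,\bigl(\|v_0\|_1^2+\|v_1\|_1\bigr),\qquad v\in\mathcal V. \tag{2}
$$
As every $\alpha_j$ is positive, it follows that $0<Z_t(b)<\infty$. Expanding the square in the definition of $\mu^\star$ gives
$$
\mu^\star(dv)=Z_1(b)^{-1}\,w(v)\,e^{b^Tv_0-q(v)}\,dv. \tag{3}
$$

By Lemma 1 and S(1), for small $\sigma$ the image of $\Theta^\star(\delta)$ under (1) is
$$
\mathcal V_\sigma=\{v\in\mathcal V:\ \|v_0\|<\delta_0/\sigma,\ \|v_1\|_\infty<\delta_1/\sigma^2\}.
$$
From now on, $\sigma$ is small enough that this holds, that $\Delta_\pi<1$, and that the almost sure statements in S(2) and P apply. Define
$$
\varepsilon=\frac1c\sup_{\theta\in\Theta^\star(\delta)}\max\bigl\{\|\nabla^2_{S_0,S_0}\ell_Y(\theta)+\Omega_{00}\|,\ \|\nabla_{S_1}\ell_Y(\theta)+a_1\|_\infty\bigr\},
$$
$$
\rho=c\,\min(\delta_0^2,\delta_1)/\sigma^2,\qquad \eta=\Delta_\pi+2\varepsilon+e^{-\rho/2}.
$$

**Proposition 1.** *Let Assumptions M, B, P and S hold, except possibly S(4). Then, almost surely on the event $\{\varepsilon\le1/2\}$,*
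$$
\|P_\sigma-\mu^\star\|_{\mathrm{TV}}\le\frac{2}{Z_1(b)}\Bigl[\eta\,Z_{1/2}(b)+\frac{\Delta_0}{C_\pi}\Bigr]. \tag{4}
$$

This plays the role of Proposition 1 of Bochkina and Green (2014). The constants are different, and there is no restriction on the size of $a_0$.

## 5. Examples and the printed assumptions

This section justifies our wording of S(4) and B. It is not used in the proof of Theorem 1.

### 5.1. The score

As printed, S(4) asks only that $b$ be finite almost surely for each small $\sigma$, which already follows from S(2). The accompanying text describes the condition as a rate of convergence for the score. The original proof also treats normalising constants that depend on $b$ as bounded away from zero and infinity. The intended condition is therefore $b=O_P(1)$, and finiteness alone does not suffice.

**Example 1.** Take $\Theta=[0,\infty)$, the flat prior and $\theta^\star=0$. Let $I_\sigma=[\sqrt\sigma,\sqrt\sigma+\sigma^{3/2}]$ and $Y\sim\operatorname{Poisson}(m_\sigma(\theta)/\sigma^2)$, where
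$$
m_\sigma(\theta)=\bigl(\theta^2/2+\sqrt\sigma\,\theta\bigr)\,\mathbf 1\{\theta\notin I_\sigma\}.
$$
Then $Y=0$ almost surely, $\ell_Y=-m_\sigma$ and $\ell^\star(\theta)=-\theta^2/2$. Take $\delta_0=\delta_1=\sqrt\sigma$. Assumptions M, B, P and the printed form of S hold, with $S_0^\star=\{1\}$, $\Omega_{00}=\alpha_1=\kappa=1$ and $b=-\sigma^{-1/2}$.

The likelihood has integral $\sigma^{3/2}$ over $I_\sigma$, and at most $\int_0^\infty e^{-\theta/\sigma^{3/2}}d\theta=\sigma^{3/2}$ over the rest of $\Theta$. Hence $\Delta_0\le2\sqrt\sigma$, so Assumption L holds, and $P_\sigma(I_\sigma/\sigma)\ge1/2$. But the density of $\mu^\star$ is decreasing on $[0,\infty)$, and so is at most $1/v$ at $v$. Thus $\mu^\star(I_\sigma/\sigma)\le\sigma$, and the conclusion of Theorem 1 fails.

The next result shows what remains true with no condition on the score.

**Proposition 2.** *Let Assumptions M, B, P and S hold, except possibly S(4). Then:*

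*(a) $b_j=O_P(1)$ for $j\in S_0\setminus S_0^\star$, and $\max(b_j,0)=O_P(1)$ for $j\in S_0^\star$;*

*(b) $\|P_\sigma-\mu^\star\|_{\mathrm{TV}}=2\,\pi\bigl(\Theta\setminus\Theta^\star(\delta)\mid Y\bigr)+o_P(1)$.*

By (a), S(4) is automatic when $S_0^\star$ is empty. By (b), it can always be dropped if Assumption L is replaced by concentration of the posterior on $\Theta^\star(\delta)$, which is how Bochkina and Green interpret that assumption. Such concentration is also necessary for the conclusion.

### 5.2. The boundary

The printed Assumption B has three requirements: $\Theta\subseteq[0,\infty)^p$; each point of $\Theta\cap\partial\Theta$ has a zero coordinate; and $\Theta-\theta^\star$ contains all points of $\mathcal V$ near $0$. Bochkina and Green use it together with the identity $\theta^\star_{S_1}=0$. When this identity holds, $\theta^\star+\mathcal V$ coincides with the orthant near $\theta^\star$, so their assumption implies ours. The printed wording, however, says nothing about boundary points that do not belong to $\Theta$.

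**Example 2.** Let $\Theta=\{\theta\in[0,\infty)^2:\theta_1+\theta_2>1\}\cup\{(1,0)\}$ and $\ell^\star(\theta)=-\theta_1-2\theta_2$. The unique maximum is at $\theta^\star=(1,0)$ and the three requirements hold, but $S_1=\{1,2\}$ and $\theta_1^\star>0$.

Every such case has to be excluded. Suppose that the printed assumptions hold with $\theta^\star_j>0$ for some $j\in S_1$, and replace $\alpha_j$ by $\alpha_j/2$. Assumption P still holds, with a new $C_\pi$ and $\Delta_\pi$, because $\theta_j\to\theta_j^\star$ uniformly on $\Theta^\star(\delta)$. Assumption L still holds because $\kappa$ decreases. The theorem would then give two different Gamma limits for the same coordinate. Our form of Assumption B therefore loses no case in which the statement is valid.

## 6. Discussion

The proof is short because every local error is measured against the same function $q$. Inside $\mathcal V_\sigma$ the Taylor remainder is a small fraction of $q$, and outside $\mathcal V_\sigma$ the function $q$ is large. Half of the decay of $e^{-q}$ absorbs both effects, and the other half keeps the integral finite.

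This removes several steps of the original argument. There is no three-term decomposition of the distance through conditioned measures, a device also used in recent work on the Laplace approximation [Katsevich and Spokoiny (2025)]. There are no perturbed limit measures, no moment or tail calculations for the tilted Gaussian and Gamma distributions, and no limits of sets. In contrast to the proofs of Brunel (2026), we need no auxiliary radius sent to infinity and no separate convergence argument for the normalising constant. Since (4) holds for each realisation of the data, the random centre $a_0$ requires no passage to subsequences or convergence theorem for integrals.

The proof of Theorem 1 does not use the fact that $Y$ has density $p_\sigma(\cdot\mid\theta^\star)$. It therefore also covers misspecified models, an extension noted by Bochkina and Green. Proposition 2 does use correct specification. The dimension is fixed throughout, and we have not optimised the dependence of (4) on it.

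## Appendix: Proofs

### A.1. Proof of the main result

**Proof of Lemma 1.** Let $e_j$ be the $j$th unit vector. By Assumption B, the function $t\mapsto\ell^\star(\theta^\star+te_j)$ is defined for small $t\ge0$, and also for small $t<0$ if $\theta_j^\star>0$. It is largest at $t=0$. Hence $\nabla_j\ell^\star(\theta^\star)\le0$, with equality if $\theta^\star_j>0$. The zero coordinates of $\theta^\star$ are thus exactly those in $S_0^\star\cup S_1$, and the last statement follows from Assumption B. $\square$

**Proof of Proposition 1.** Write $\theta(v)=\theta^\star+(\sigma v_0,\sigma^2v_1)$.

*Step 1: the remainder.* For $v\in\mathcal V_\sigma$, let
$$
r(v)=\sigma^{-2}\bigl[\ell_Y(\theta(v))-\ell_Y(\theta^\star)\bigr]-b^Tv_0+q(v).
$$
Then $r(0)=0$ and $\nabla_{S_0}r(0)=0$. All entries of
$$
\nabla^2_{S_0,S_0}r(v)=\nabla^2_{S_0,S_0}\ell_Y(\theta(v))+\Omega_{00}
\qquad\text{and}\qquad
\nabla_{S_1}r(v)=\nabla_{S_1}\ell_Y(\theta(v))+a_1
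$$
are at most $c\varepsilon$ in absolute value. The box with opposite corners $0$ and $v$ lies in $\mathcal V_\sigma$, so we may apply the mean value theorem in it, one coordinate at a time. This gives first $\|\nabla_{S_0}r(u_0,0)\|_\infty\le c\varepsilon\|v_0\|_1$ for $u$ in the box, and then, by (2),
$$
|r(v)|\le|r(v_0,0)|+|r(v)-r(v_0,0)|\le c\varepsilon\|v_0\|_1^2+c\varepsilon\|v_1\|_1\le\varepsilon\,q(v). \tag{5}
$$

*Step 2: the pointwise inequality.* Let $f(v)=h(\theta(v))\,e^{r(v)}$ on $\mathcal V_\sigma$, and $f=0$ elsewhere. We claim that
$$
|f-1|\le\eta\,e^{q/2}\qquad\text{on all of }\mathcal V. \tag{6}
$$
On $\mathcal V_\sigma$, by (5), the bound $2\varepsilon\le1$ and the convexity of the exponential function,
$$
|f-1|\le\Delta_\pi e^{\varepsilon q}+(e^{\varepsilon q}-1)\le(\Delta_\pi+2\varepsilon)\,e^{q/2}.
$$
On $\mathcal V\setminus\mathcal V_\sigma$ we have $q\ge\rho$ by (2), so $|f-1|=1\le e^{-\rho/2}e^{q/2}$. This proves (6).

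*Step 3: integration.* Let $\nu$ be the image under (1) of the measure
$$
\frac{e^{[\ell_Y(\theta)-\ell_Y(\theta^\star)]/\sigma^2}\,\pi(d\theta)}{C_\pi\,\sigma^{\kappa}\,Z_1(b)} .
$$
Since $P_\sigma=\nu/\nu(\mathcal V)$, we have $\|P_\sigma-\nu\|_{\mathrm{TV}}=|1-\nu(\mathcal V)|\le\|\nu-\mu^\star\|_{\mathrm{TV}}$. Hence
$$
\|P_\sigma-\mu^\star\|_{\mathrm{TV}}\le2\,\|\nu-\mu^\star\|_{\mathrm{TV}}. \tag{7}
$$
The function $w$ involves only coordinates in which $\theta^\star$ vanishes, so $w(\theta)\,d\theta=\sigma^\kappa w(v)\,dv$. By Assumption P and (3), $\nu$ therefore equals $f\mu^\star$ on $\mathcal V_\sigma$. Its mass outside $\mathcal V_\sigma$ is $\Delta_0/(C_\pi Z_1(b))$, by the definition of $\Delta_0$. Using (6),
$$
\|\nu-\mu^\star\|_{\mathrm{TV}}\le\int_{\mathcal V}|f-1|\,d\mu^\star+\frac{\Delta_0}{C_\pi Z_1(b)}
\le\eta\,\frac{Z_{1/2}(b)}{Z_1(b)}+\frac{\Delta_0}{C_\pi Z_1(b)} .
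$$
Together with (7), this is (4). $\square$

**Proof of Theorem 1.** By Assumptions S, P and L, the quantities $\varepsilon$, $\eta$ and $\Delta_0$ are $o_P(1)$. If $\|b\|\le M$, then
$$
Z_{1/2}(b)\le\int_{\mathcal V}w\,e^{M\|v_0\|-q/2}\,dv<\infty,\qquad
Z_1(b)\ge\int_{\mathcal V}w\,e^{-M\|v_0\|-q}\,dv>0 ,
$$
and these bounds depend on neither $\sigma$ nor $Y$. By S(4), both $Z_{1/2}(b)$ and $1/Z_1(b)$ are therefore $O_P(1)$. So (4) holds with probability tending to 1, and its right-hand side is $o_P(1)$. $\square$

### A.2. Auxiliary results

**Proof of Proposition 2.** (a) Let $u=e_j$ with $j\in S_0$, or $u=-e_j$ with $j\in S_0\setminus S_0^\star$. Then $u\in\mathcal V_\sigma$ for small $\sigma$. We use the standard fact that the likelihood ratio $\Lambda=p_\sigma(Y\mid\theta(u))/p_\sigma(Y\mid\theta^\star)$ has expectation at most 1, so that $\mathbb P(\log\Lambda>M)\le e^{-M}$. By (5),
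$$
b^Tu_0=\log\Lambda+q(u)-r(u)\le\log\Lambda+(1+\varepsilon)\,q(u).
$$
Since $\varepsilon=o_P(1)$, the positive part of $b^Tu_0$ is $O_P(1)$.

(b) Write $b=\bar b-d$, where $d_j=\max(-b_j,0)$ for $j\in S_0^\star$ and $d_j=0$ otherwise. Then $d^Tv_0\ge0$ on $\mathcal V$, and $K=2\,\bar b^T\Omega_{00}^{-1}\bar b$ is $O_P(1)$ by (a). The Cauchy–Schwarz inequality and $xy\le2x^2+y^2/8$ give $|\bar b^Tv_0|\le K+q(v)/4$ on $\mathcal V$. Hence
$$
Z_{1/2}(b)\le e^{K}Z_{1/4}(-d),\qquad Z_1(b)\ge e^{-K}Z_{5/4}(-d).
$$
Substituting $v=(\sqrt5\,u_0,5u_1)$, we obtain
$$
Z_{1/4}(-d)=5^{\kappa/2}Z_{5/4}(-\sqrt5\,d)\le5^{\kappa/2}Z_{5/4}(-d).
$$
Thus $Z_{1/2}(b)/Z_1(b)\le5^{\kappa/2}e^{2K}=O_P(1)$.

Normalising $f\mu^\star$ gives the conditional distribution $P_\sigma(\cdot\mid\mathcal V_\sigma)$. On $\{\varepsilon\le1/2\}$, the argument for (7) and the inequality (6) therefore give
$$
\|P_\sigma(\cdot\mid\mathcal V_\sigma)-\mu^\star\|_{\mathrm{TV}}\le2\eta\,Z_{1/2}(b)/Z_1(b)=o_P(1).
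$$
Finally, $\|P_\sigma-P_\sigma(\cdot\mid\mathcal V_\sigma)\|_{\mathrm{TV}}=2\,\pi(\Theta\setminus\Theta^\star(\delta)\mid Y)$, and the triangle inequality completes the proof. $\square$

## References

Bickel, P. J. and Yahav, J. A. (1969). Some contributions to the asymptotic theory of Bayes solutions. *Z. Wahrsch. Verw. Gebiete* **11** 257–276.

Bochkina, N. A. and Green, P. J. (2014). The Bernstein–von Mises theorem and nonregular models. *Ann. Statist.* **42** 1850–1878. arXiv:1211.3434.

Brunel, V.-E. (2026). Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

Ghosh, J. K. and Ramamoorthi, R. V. (2003). *Bayesian Nonparametrics*. Springer, New York.

Helin, T. and Kretschmann, R. (2022). Non-asymptotic error estimates for the Laplace approximation in Bayesian inverse problems. *Numer. Math.* **150** 521–549.

Katsevich, A. and Spokoiny, V. (2025). A unified theory of the high-dimensional Laplace approximation with application to Bayesian inverse problems. arXiv:2509.07952.

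Le Cam, L. and Yang, G. L. (1990). *Asymptotics in Statistics: Some Basic Concepts*. Springer, New York.

Miller, J. W. (2021). Asymptotic normality, concentration, and coverage of generalized posteriors. *J. Mach. Learn. Res.* **22**. arXiv:1907.09611.

Schillings, C., Sprungk, B. and Wacker, P. (2020). On the convergence of the Laplace approximation and noise-level-robustness of Laplace-based Monte Carlo methods for Bayesian inverse problems. *Numer. Math.* **145** 915–971.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* **40** 2877–2909.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge Univ. Press, Cambridge.

Wang, R., Chen, X. and Chewi, S. (2026). Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference. arXiv:2602.22369.
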